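# Learning Deterministic Policies from the Sign of the Advantage Takes $\tilde\Theta(m^2\log|\Pi|)$ Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods of the CACLA family perturb a deterministic action with Gaussian noise and update only when the perturbed action has a positive advantage. It has been unclear how much this bit can teach when the policy is approximated and the action dimension $m$ is large. We determine the answer, up to a factor $\log m$, for action values that are quasi-concave in the action. For any finite class $\Pi$ containing a near-greedy policy, an algorithm that updates only on positive advantages makes $O(m^2\log m\,\log|\Pi|)$ mistakes. States may be adversarial and need never repeat, no model of the value function is assumed, and the bound does not depend on the target accuracy. Conversely, a learner receiving any $b$ bits about the action values in each state can be forced to make $\Omega(m^2\log|\Pi|/b^2)$ mistakes, for $b$ up to order $\sqrt m$. For linear policies with $n$ parameters and Gaussian exploration, the optimal number of mistakes at small accuracy $\varepsilon$ is $\tilde\Theta(m^2n\log(1/\varepsilon))$, whether the learner sees the sign of the advantage or its exact value.

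## 1 Introduction

In continuous control, an actor has to turn the evaluations of a critic into a policy that generalizes across states. The deterministic policy gradient [Silver et al., 2014] does this with the gradient of the action value. The Continuous Actor Critic Learning Automaton (CACLA) [van Hasselt and Wiering, 2007] uses much less: it tries one random action and asks whether it was better than expected.

Zimmer and Weng [2019] related this update to the stochastic policy gradient and built a competitive algorithm on it. They also identified two difficulties. The learned policy has no convergence guarantee, even with linear approximation, and data efficiency is expected to deteriorate with the action dimension. Behind both lies the question we study: how many advantage signs does it take to learn a policy, and how much is lost by discarding the magnitudes?

For finitely many actions, exponential weights learn a policy class $\Pi$ at a cost governed by $\log|\Pi|$ and the number of actions [Littlestone and Warmuth, 1994; Auer et al., 2002]. Extensions to $\mathbb R^m$ by smoothing are exponential in $m$ in the worst case [Krishnamurthy et al., 2020]. Contextual search handles one-bit feedback and general classes, but for scalar actions [Liu et al., 2021]. Convex bandit methods have polynomial dependence on the dimension [Bubeck et al., 2017; Lattimore, 2020; Lattimore and György, 2023]. They tolerate noise, but they use magnitudes and their guarantees are polynomial in $1/\varepsilon$. Analyses of evolution strategies and of noiseless derivative-free optimization concern one fixed function that can be queried repeatedly [Morinaga et al., 2022; Kimura and Akimoto, 2026; Richtárik and Mahran, 2026; Kerger, 2026]. An actor instead meets a new function in each state and gets one trial. To our knowledge, no mistake bound polynomial in $m$ and independent of $\varepsilon$ was known for general policy classes in this situation.

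We first give a positive-advantage update for an arbitrary finite class and bound its mistakes, also when every policy in the class is sometimes wrong. We then show that both terms of the bound are optimal up to logarithms of $m$. Finally, we treat parametrized policies and derive a guarantee on returns.

## 2 Background

We consider Markov decision processes (MDPs) with action space $\mathbb R^m$ and horizon $H$, where the time step is part of the state. A deterministic policy $\mu$ has action value $Q^\mu$, state value $V^\mu$, advantage $A^\mu=Q^\mu-V^\mu$ and expected return $J(\mu)$. We write $\gamma$ for the standard Gaussian measure and $\Phi$ for the standard normal distribution function. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

The actor's task is to act almost greedily with respect to its critic. We formalize this in the mistake-bound model. Fix an accuracy $\varepsilon>0$. Round $t$ proceeds as follows.

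1. The environment shows a state $s_t$.
2. The learner announces a deterministic action $\bar a_t$ and an exploration covariance $S_t\succ0$.
3. The environment fixes a hidden function $Q_t:\mathbb R^m\to\mathbb R$ and a baseline $v_t$. The round is a *mistake* if $Q_t(\bar a_t)<\sup Q_t-\varepsilon$. The learner is told whether it is.
4. On a mistake, the learner draws $a_t\sim\mathcal N(\bar a_t,S_t)$ and observes $w_t=\mathbf 1\{Q_t(a_t)\ge v_t\}$.

The environment may use the whole past. In an MDP, $Q_t=Q(s_t,\cdot)$ for the action value $Q$ held by the critic. We assume that each $Q_t$ is bounded above and *quasi-concave*, in the sense that its superlevel sets are closed and convex.

A baseline that accepts everything or nothing is useless. Let $p_t$ be the probability, over $a_t$, that $Q_t(a_t)\ge v_t$. The critic is *admissible* if, on every mistake, $p_t\le0.99$ and one of the following holds:

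- **Mean baseline:** $Q_t$ is concave and $v_t=\mathbb E\,Q_t(a_t)$ is finite.
- **Quantile baseline:** $p_t\ge0.6$.

In the first case, $w_t$ is the sign of the advantage relative to the exploration distribution. For concave quadratics, the condition $p_t\le 0.99$ is then automatic. Indeed, a nonconstant centered Gaussian quadratic $X$ satisfies $\mathbb EX^4\le15(\mathbb EX^2)^2$, so Hölder's inequality gives $\mathbb P(X<0)\ge1/60$.

Let $\Pi$ be a finite class of deterministic policies and fix any radius $r>0$. We write $M_T$ for the number of mistakes in the first $T$ rounds. For $\mu\in\Pi$, we write $M_T(\mu)$ for the number of rounds $t\le T$ in which some action within distance $r$ of $\mu(s_t)$ has value below $\sup Q_t-\varepsilon/2$. For example, $M_T(\mu)=0$ if $\mu$ is greedy, each $Q_t$ is $\Lambda$-Lipschitz and $r\le\varepsilon/(2\Lambda)$. Our bound does not depend on $r$.

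## 3 Algorithms

We recall the original update and then define a version that acts on weights over policies.

### 3.1 Continuous Actor Critic Learning Automaton

CACLA takes $\bar a_t=\mu_\theta(s_t)$ and $S_t=\sigma^2I$. It updates

$$\theta\leftarrow\theta+\alpha\, w_t\,\nabla_\theta\mu_\theta(s_t)^\top(a_t-\bar a_t).$$

We keep its Gaussian exploration and its rule that only positive advantages cause an update.

### 3.2 Weighted CACLA

Let $\kappa\in(0,1)$ be the absolute constant of Lemma 4.1 below, and set

$$L=C_1\sqrt{\log(2m)},\qquad Y=4mL,\qquad \eta=\frac{c_1}{mL^2}.$$

Here $C_1$ is a sufficiently large absolute constant and $c_1$ a sufficiently small one. Given $(\bar a,S)$, an action $x$ has whitened position $y(x)$ and direction $u(x)$ defined by

$$y(x)=S^{-1/2}(x-\bar a),\qquad u(x)=\frac{y(x)}{\sqrt{Y^2+|y(x)|^2}}.$$

**Lemma 3.1.** *For every compactly supported, absolutely continuous probability measure $\lambda$ on $\mathbb R^m$, there are $\bar a$ and $S\succ0$ such that*

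$$\mathbb E_\lambda\, u=0,\qquad \mathbb E_\lambda\, uu^\top=\frac{I}{2m}.\tag{1}$$

The proof is in Appendix A.1. This is a variant of the normalizations of Tyler [1987], Hettmansperger and Randles [2002] and Forster [2002].

Define the score

$$G(u,z)=L\langle u,z\rangle+\langle u,z\rangle^2-\Big(1-\frac\kappa m\Big)|u|^2.$$

Let $\xi$ be uniform in the ball of radius $r$. *Weighted CACLA* starts from the uniform distribution $\rho_1$ on $\Pi$ and repeats three steps.

1. Let $\lambda$ be the law of $\mu(s_t)+\xi$, with $\mu\sim\rho_t$ independent of $\xi$. Announce a measurably selected solution $(\bar a_t,S_t)$ of (1).
2. On a mistake, draw $z\sim\gamma$ and try $a_t=\bar a_t+S_t^{1/2}z$.
3. If there was a mistake and $w_t=1$, set
$$\rho_{t+1}(\mu)\propto\rho_t(\mu)\,e^{\eta G_\mu(z)},\qquad G_\mu(z)=\mathbb E_\xi\,G\big(u(\mu(s_t)+\xi),z\big).$$
Otherwise keep the weights.

The linear term of $G$ plays the role of the CACLA step: it favors policies lying in the direction of the successful action. The quadratic term detects directions in which the set of successful actions is narrow.

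Dilation toward a candidate optimum, used in our analysis, underlies the kernel of Bubeck et al. [2017]. Gaussian exploration with a quadratic surrogate, valid in a region of radius about $m$, is due to Lattimore and György [2023]. The bounded direction $u$ lets us dispense with such a region. This matters because, in a new state, the right policy can be arbitrarily far from all heavily weighted ones.

## 4 Discussions

### 4.1 The Mistake Bound

Consider a mistake round, and let

$$K=\{z:Q_t(\bar a_t+S_t^{1/2}z)\ge v_t\}$$

be the whitened set of successful actions. For $y\in K$ and $z\sim\gamma$, put

$$D=\mathbb E\big[\mathbf 1_K(z)(m-|z|^2)\big],\qquad W(y)=D+\mathbb E\big[\mathbf 1_K(z)\langle y,z\rangle\big].$$

These are the rates at which $\gamma(K)$ grows when $K$ is dilated about $0$ and about $y$. An admissible critic makes one of them substantial.

**Lemma 4.1.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. On a mistake with an admissible critic, let $y$ be the whitened position of any action of value at least $\sup Q_t-\varepsilon/2$. Then $0,y\in K$, $\gamma(K)\ge1/2$, and $D+W(y)\ge8\kappa$.*

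The next lemma is the main geometric step. It holds however large $|y|$ is.

**Lemma 4.2.** *Let $K$ be a closed convex set containing $0$ and $y$, and let $u=y/\sqrt{Y^2+|y|^2}$. Then*

$$\mathbb E\Big[\mathbf 1_K(z)\big(L\langle u,z\rangle+\langle u,z\rangle^2-|u|^2\big)\Big]\ \ge\ -\frac{D}{2m}+(1-|u|^2)\frac{D+W(y)}{8m}-Ce^{-L^2/64}.$$

Both lemmas are proved in Appendix A.2. By (1), the average of the left side over all the proposed actions is exactly $-D/(2m)$. With the $\kappa$ term included, a near-greedy policy therefore outscores the weighted average by order $1/m$. The scores fluctuate by only $O(L)$, so its log-weight can grow by order $1/(m^2L^2)$ per mistake.

**Theorem 4.3.** *Suppose the critic is admissible, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Weighted CACLA satisfies, for all $T$,*

$$M_T\ \le\ C\,m\sqrt{\log(2m)}\ \min_{\mu\in\Pi}M_T(\mu)\ +\ C\,m^2\log(2m)\,\log\frac{|\Pi|}{\delta}.$$

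*This remains true if each reported sign is wrong with probability at most $c/(m\log(2m))$, conditionally on the past and on $Q_t$. The errors may depend on $a_t$.*

The proof is in Appendix A.3. No Lipschitz constant, condition number or distribution over states enters the bound.

### 4.2 Optimality

One might hope to improve on $m^2$ with a different baseline, non-Gaussian exploration, or several digits of the advantage. To cover all of these, define a *$b$-bit learner* as follows. After seeing $s_t$, it announces $\bar a_t$ and receives the value of any measurable function of $Q_t$ that it chooses, provided the function takes at most $2^b$ values. Weighted CACLA is a 2-bit learner when its baseline is the mean or a fixed quantile.

**Theorem 4.4.** *Let $m\ge C$, $1\le b\le c\sqrt m$, $N\ge(2^bm^3)^4$ and $\varepsilon=1/(4m)$. There is a class $\Pi$ of $N$ policies such that every $b$-bit learner makes at least*

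$$c\,\frac{m^2\log N}{b^2}$$

*mistakes in expectation in some environment with the following properties. The pairs $(s_t,Q_t)$ are i.i.d., each $Q_t$ is concave and 1-Lipschitz, and one policy of $\Pi$ maximizes every $Q_t$.*

The proof is in Appendix A.4. It adapts the analysis of the spherical Radon transform by Klartag and Regev [2011]. For comparison, exact gradients of concave functions allow $O(m\log|\Pi|)$ mistakes. One plays a centerpoint of the surviving policies' actions, and each mistake eliminates a fraction at least $1/(m+1)$ of them. Thus, in the worst case, an exact gradient is worth at least order $m$ signs.

The first term of Theorem 4.3 is also nearly optimal in our protocol. Let $\Pi$ consist of the $m+1$ constant policies at the vertices of a regular simplex of inradius 1. Take $\varepsilon=1/2$ and $r=1/4$. The signed distances from $\bar a_t$ to the facet hyperplanes sum to $m+1$, so one hyperplane is at distance at least 1. Let $Q_t$ be minus the distance to it. The learner errs in every round, while only one policy does. Hence $M_T\ge(m+1)\min_\mu M_T(\mu)$.

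## 5 Extension to Parametrized Policies

### 5.1 A Guarantee on Returns

Let $\{\mu_\theta\}$ be indexed by the unit ball of $\mathbb R^n$, with $|\mu_\theta(s)-\mu_{\theta'}(s)|\le\Lambda|\theta-\theta'|$ for some $\Lambda\ge1$. After rescaling, this includes neural networks with Lipschitz activations and bounded weights and inputs. We run Weighted CACLA on a finite net of this class, along its own trajectories. It executes $a_t$ on mistakes and $\bar a_t$ otherwise.

**Corollary 5.1.** *Suppose rewards are nonnegative and sum to at most 1 in each episode. Let $\mu_0$ be a policy such that $Q^{\mu_0}(s,\cdot)$ is quasi-concave and $\Lambda$-Lipschitz, and suppose some $\mu_\theta$ is greedy for $Q^{\mu_0}$. With an admissible critic for $Q^{\mu_0}$, the expected total reward over $N$ episodes is at least*

$$NJ(\mu_0)+\mathbb E\sum_{t=1}^{NH}\sup_aA^{\mu_0}(s_t,a)-C\,m^2n\log(2m)\log(2\Lambda HN).$$

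The proof is in Appendix A.5. The middle term is nonnegative and is the gain from acting greedily on the visited states. No trust region or coverage assumption is needed. When $\mu_0$ is optimal, the corollary gives regret logarithmic in $N$.

### 5.2 Signs and Magnitudes for Linear Policies

The hard class of Theorem 4.4 is unstructured. The same price appears for the simplest linear policies, even with real-valued feedback. Take $d$ states with one-hot features, so that a policy is a list of $d$ actions in the unit ball. It has $n=dm$ parameters.

**Theorem 5.2.** *Let $m\ge C$ and $\varepsilon\le1/(12m)$. Consider any learner in the protocol of Section 2, and let it also observe $Q_t(a_t)$ and $v_t$ exactly. There is an environment with an admissible critic and concave 2-Lipschitz functions $Q_t$, all maximized by one policy of this class, in which the expected number of mistakes is at least*

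$$c\,m^2n\log\frac1{4m\varepsilon}.$$

The proof is in Appendix A.6. Applied to a net of size $(C/\varepsilon)^n$, Theorem 4.3 gives $O(m^2n\log m\,\log(1/\varepsilon))$ expected mistakes from signs. For $\varepsilon\le m^{-2}$, knowing the exact advantage therefore saves at most a factor $O(\log m)$ in the worst case.

## 6 Conclusion

For quasi-concave action values, positive-advantage updates can learn any finite policy class, at a cost of $\tilde\Theta(m^2)$ mistakes per bit needed to describe the policy. The deterioration with dimension anticipated by Zimmer and Weng is thus real and polynomial. Under Gaussian exploration, restoring the magnitude of the advantage does not remove it.

These results concern the information needed by the actor. They do not prove convergence of the original CACLA recursion, and Weighted CACLA enumerates its policy class. They assume an admissible critic and notification of mistakes, and do not cover temporal differences with substantial transition noise. An efficient algorithm with the same bound, and the remaining factor $\log m$, are left open.

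## A Proofs

### A.1 Existence of the exploration distribution (Lemma 3.1)

Let $\lambda$ be supported in a closed ball $B$ of radius $R$. For $\sigma\in(0,1]$, consider the compact convex set of pairs $(\bar a,S)$ with $\bar a\in B$ and $\sigma I\preceq S\preceq(1+8mR^2/Y^2)I$. Write $\varrho(x)=\sqrt{Y^2+|y(x)|^2}$. The map

$$(\bar a,S)\mapsto\left(\frac{\mathbb E_\lambda[x/\varrho]}{\mathbb E_\lambda[1/\varrho]},\ \ \sigma I+2m\,\mathbb E_\lambda\frac{(x-\bar a)(x-\bar a)^\top}{\varrho^2}\right)$$

is continuous and preserves this set. Brouwer's theorem gives a fixed point, at which

$$\mathbb E_\lambda u=0,\qquad 2m\,\mathbb E_\lambda uu^\top=I-\sigma S^{-1}.$$

In particular, $\mathbb E_\lambda|u|^2\le1/2$.

Let $\sigma\to0$ along a sequence for which the fixed points converge to some $(\bar a_0,S_0)$. Suppose $S_0e=0$ for a unit vector $e$. For every $x$ outside the hyperplane $\langle e,x-\bar a_0\rangle=0$,

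$$|y(x)|^2\ge\frac{\langle e,x-\bar a\rangle^2}{e^\top Se}\to\infty.$$

The hyperplane is $\lambda$-null, so $\mathbb E_\lambda|u|^2\to1$, a contradiction. Hence $S_0\succ0$, and passing to the limit gives (1). ∎

### A.2 Dilations of the set of successful actions (Lemmas 4.1 and 4.2)

For $x\in K$ and $s>0$, let $K_{x,s}=x+s(K-x)$. Let $h$ be a $C^1$ function such that $h$ and $\nabla h$ grow at most polynomially. A change of variables gives

$$\Omega_x(h):=\frac{d}{ds}\Big|_{s=1}\int_{K_{x,s}}h\,d\gamma=\mathbb E\Big[\mathbf 1_K(z)\big(\langle z-x,\nabla h\rangle+(m-\langle z-x,z\rangle)h\big)\Big].\tag{2}$$

By convexity, $K_{x,s}$ increases with $s$. The linear functional $\Omega_x$ is therefore nonnegative on nonnegative functions. In particular, if $0,y\in K$, then $D=\Omega_0(1)\ge0$ and $W(y)=\Omega_y(1)\ge0$.

We use three classical facts.

- Gaussian isoperimetry [Borell, 1975]: the $t$-neighborhood of a set of measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+t)$.
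- The measure $\gamma$ is log-concave [Prékopa, 1973]. Hence $s\mapsto\log\gamma(K_{x,s})$ is concave.
- For an integrable convex $f$, we have $\gamma\{f\le\mathbb Ef\}\ge1/2$ [Kwapień, 1994].

**Proof of Lemma 4.1.** Write $p=\gamma(K)\le0.99$. Let $\Delta(z)=\sup Q_t-Q_t(\bar a_t+S_t^{1/2}z)$. Then $\Delta(0)>\varepsilon$ and $\Delta(y)\le\varepsilon/2$, so $0\in K$ implies $y\in K$.

*Quantile baseline.* The set $K$ contains the centered ball of radius $t_0=\Phi^{-1}(0.6)$. Otherwise, separation would place $K$ in a halfspace of measure below $0.6$. Thus $0\in K$, and $(1+s)K=K+sK$ contains the $st_0$-neighborhood of $K$. Isoperimetry, with $s\downarrow0$, gives

$$D\ge t_0\,\Phi'(\Phi^{-1}(p))\ge t_0\,\Phi'(\Phi^{-1}(0.99)).$$

*Mean baseline.* Here $\Delta$ is convex and $K=\{\Delta\le\bar\Delta\}$, where $\bar\Delta=\mathbb E\Delta$. So $p\ge1/2$. Jensen's inequality gives $\bar\Delta\ge\Delta(0)$, whence $0\in K$ and $\Delta(y)\le\bar\Delta/2$.

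If $\Delta(z)\le200\bar\Delta$, convexity gives $\Delta(y+(z-y)/400)\le\bar\Delta$, that is, $z\in K_{y,400}$. Markov's inequality therefore yields $\gamma(K_{y,400})\ge0.995$. Log-concavity gives $\gamma(K_{y,400})\le p\exp(399\,W(y)/p)$. Hence

$$W(y)\ge\frac1{798}\log\frac{0.995}{0.99}.$$

Take $8\kappa$ to be the smaller of the two constants. ∎

**Proof of Lemma 4.2.** Put $\varrho=\sqrt{Y^2+|y|^2}$ and $\zeta=\langle u,z\rangle$. By (2),

$$\Omega_y(h)-\Omega_0(h)=\mathbb E\big[\mathbf 1_K(\langle y,z\rangle h-\langle y,\nabla h\rangle)\big].$$

Taking $h=L+\zeta$ and using $y=\varrho u$, the quantity to be bounded equals

$$\frac{\Omega_y(L+\zeta)-\Omega_0(L+\zeta)}{\varrho}.\tag{3}$$

Let $\psi=\max(|\zeta|-L/4,0)^2$. Since $t\le t^2+1/4$ and $L\ge1$, we have $|\zeta|\le L/2+\psi$. Therefore

$$L/2-\psi\ \le\ L+\zeta\ \le\ 3L/2+\psi.$$

By positivity of $\Omega_y$ and $\Omega_0$, expression (3) is at least

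$$\frac{L}{2\varrho}\big(D+W(y)\big)-\frac{2L}{\varrho}D-\frac{\Omega_y(\psi)+\Omega_0(\psi)}{\varrho}.$$

Since $Y=4mL$ and $Y/\varrho=\sqrt{1-|u|^2}$, we have

$$\frac{L}{2\varrho}\ge\frac{1-|u|^2}{8m},\qquad \frac{2L}{\varrho}\le\frac1{2m}.$$

It remains to bound the last term. For $x\in\{0,y\}$ and $h=\psi$, the integrand of (2) has absolute value at most

$$2|\zeta|(|\zeta|+|y|)+\big(\big|m-|z|^2\big|+|\langle y,z\rangle|\big)\zeta^2.$$

Its $L^2$ norm is at most $C(\sqrt m+|y|)\le C\varrho$. It vanishes unless $|\zeta|>L/4$, an event of probability at most $2e^{-L^2/32}$. Cauchy–Schwarz gives $\Omega_x(\psi)\le C\varrho\, e^{-L^2/64}$. ∎

### A.3 The mistake bound (Theorem 4.3)

Fix $\mu^*\in\Pi$. Call a mistake *covered* if its round is not counted in $M_T(\mu^*)$. Expectations below are conditional on the past and on $Q_t$, which determine whether the round is a mistake and whether it is covered.

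**The score gap.** Let $\bar G=\sum_\mu\rho_t(\mu)G_\mu$ and $p=\gamma(K)$. By (1),

$$\bar G(z)=\frac{|z|^2-m+\kappa}{2m},\qquad \mathbb E[\mathbf 1_K\bar G]=\frac{\kappa p-D}{2m}.$$

On a covered mistake, Lemmas 4.1 and 4.2 apply to every action within distance $r$ of $\mu^*(s_t)$. The direction $u$ of such an action satisfies

$$\begin{aligned}\mathbb E[\mathbf 1_KG(u,z)]&\ge-\frac D{2m}+\frac{\kappa(1-|u|^2)+\kappa p|u|^2}{m}-Ce^{-L^2/64}\\&\ge-\frac D{2m}+\frac{\kappa p}m-Ce^{-L^2/64}.\end{aligned}$$

Averaging over the ball and using $p\ge1/2$, we obtain

$$\mathbb E[\mathbf 1_K(G_{\mu^*}-\bar G)]\ge\frac{\kappa}{4m}-Ce^{-L^2/64}.$$

**Wrong signs.** For every direction $u$, we have $|G(u,z)|\le L|\zeta|+\zeta^2+1$, where $\zeta=\langle u,z\rangle$ is Gaussian with variance at most 1. Let $F$ be the event that the reported sign is wrong. Splitting according to whether $|\zeta|\le L$ gives

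$$\mathbb E[|G(u,z)|\mathbf 1_F]\le3L^2\,\mathbb P(F)+Ce^{-L^2/64}.$$

The same bound holds for the averages $G_{\mu^*}$ and $\bar G$. Choose $C_1$ large, and then the constant in the allowed error probability small. On a covered mistake we get

$$\mathbb E[w_t(G_{\mu^*}-\bar G)]\ge\frac{\kappa}{8m}.\tag{4}$$

On any other mistake, this expectation is at least $-CL$.

**The potential.** Let $X_\mu=w_t(G_\mu-G_{\mu^*})$. The bound on $|G|$, with the inequalities of Jensen and Cauchy–Schwarz, gives $\mathbb E\exp(|X_\mu|/(16L))\le C$. Since $\eta\le1/(32L)$, Taylor's formula yields

$$\mathbb Ee^{\eta X_\mu}\le1+\eta\,\mathbb EX_\mu+C\eta^2L^2.$$

The update can be written as

$$\frac{\rho_t(\mu^*)}{\rho_{t+1}(\mu^*)}=\sum_\mu\rho_t(\mu)e^{\eta X_\mu}.$$

For small enough $c_1$, (4) shows that this ratio has expectation at most $\exp(-\eta\kappa/(16m))$ on a covered mistake. On other mistakes its expectation is at most $\exp(C\eta L)$. In the remaining rounds it equals 1.

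Let $M'_T$ and $M''_T$ count the covered and uncovered mistakes. Then

$$\frac1{\rho_{T+1}(\mu^*)}\exp\Big(\frac{\eta\kappa}{16m}M'_T-C\eta L\,M''_T\Big)$$

is a nonnegative supermartingale starting at $|\Pi|$. By Ville's inequality, it never exceeds $|\Pi|^2/\delta$, except with probability $\delta/|\Pi|$. As $\rho_{T+1}(\mu^*)\le1$, outside that event we have, for all $T$,

$$M'_T\le CmL\,M''_T+Cm^2L^2\log(|\Pi|/\delta).$$

Finally, $M_T=M'_T+M''_T$ and $M''_T\le M_T(\mu^*)$. A union bound over $\mu^*$ finishes the proof. ∎

### A.4 Lower bound for arbitrary feedback of $b$ bits (Theorem 4.4)

**Construction.** Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^m$, and let $\mathcal I=[1/(2m),1/m]$. For a unit vector $e$, let $P_e$ be the law of $g\sim\sigma$ conditioned on $\langle g,e\rangle\in\mathcal I$, and let $\ell_e=dP_e/d\sigma$. The density of $\langle g,e\rangle$ is at least $c\sqrt m$ on $\mathcal I$, so

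$$\|\ell_e\|_2^2=\|\ell_e\|_\infty\le C\sqrt m.$$

A state is a list $(e_1,\dots,e_N)$ of independent uniform unit vectors, and policy $j$ plays $e_j$. Draw a hidden index $J$ uniformly. In each round, draw a fresh state and $g\sim P_{e_J}$, and set

$$Q_t(a)=-\operatorname{dist}(\langle g,a\rangle,\mathcal I).$$

This function is concave, 1-Lipschitz and maximized by policy $J$. It depends only on $g$. After we condition on the learner's random seed, each query is a partition of the sphere into at most $2^b$ cells, chosen from the past and the current state.

**Step 1: one cell.** Let $\Gamma=\mathbb E_{e\sim\sigma}[(\ell_e-1)\otimes(\ell_e-1)]$, an operator on $L^2(\sigma)$. Let $f_k$ be the component of $f$ in the spherical harmonics of degree $k$. The Funk–Hecke formula and Laplace's integral representation [Atkinson and Han, 2012, Chapter 2] give

$$\langle f,\Gamma f\rangle=\sum_{k\ge1}\lambda_k^2\|f_k\|_2^2,\qquad\lambda_k=\mathbb E\big(\tau+i\sqrt{1-\tau^2}\,\zeta\big)^k.$$

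Here $\tau\in\mathcal I$ has the law of $\langle g,e\rangle$ under $P_e$, and $\zeta$ is an independent coordinate of a uniform unit vector in $\mathbb R^{m-1}$.

Put $X=\tau^2+(1-\tau^2)\zeta^2\in[0,1]$. Then $\lambda_1^2\le m^{-2}$, $\lambda_k^2\le\mathbb EX^k$ and $\mathbb EX^2\le C/m^2$. In particular, $\|\Gamma\|\le C/m^2$.

Now let $f=\mathbf 1_A/p$, where $p=\sigma(A)>0$, and put $q=2+\log(1/p)$. Spherical hypercontractivity [Beckner, 1992] states that $\|f_k\|_q\le(q-1)^{k/2}\|f_k\|_2$. By Hölder's inequality,

$$\|f_k\|_2^2=\langle f,f_k\rangle\le p^{-1/q}q^{k/2}\|f_k\|_2,$$

so $\|f_k\|_2^2\le Cq^k$.

When $X\le1/(2q)$, the sum $\sum_{k\ge2}X^k\|f_k\|_2^2$ is therefore at most $Cq^2X^2$. It is always at most $\|f\|_2^2\le\exp(q)$. For $q\le m$, spherical concentration gives $\mathbb P(X>1/(2q))\le2\exp(-cm/q)$. Thus, whenever $q$ is at most a small constant times $\sqrt m$,

$$\langle f,\Gamma f\rangle\le\frac{Cq^2}{m^2}+2\exp(q-cm/q)\le\frac{Cq^2}{m^2}.\tag{5}$$

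**Step 2: one partition.** Write $p_A=\sigma(A)$ and discard null cells. Bound (5) applies to all cells with $p_A\ge2^{-b}m^{-3}$. Moreover,

$$\sum_Ap_A\big(2+\log(1/p_A)\big)^2\le Cb^2,$$

because the cells of measure below $x$ have total measure at most $2^bx$. The remaining cells have total measure at most $m^{-3}$, and the bound on $\|\ell_e\|_\infty$ gives $\langle\mathbf 1_A,\Gamma\mathbf 1_A\rangle\le Cmp_A^2$. Together,

$$\sum_A\frac{\langle\mathbf 1_A,\Gamma\mathbf 1_A\rangle}{p_A}\le\frac{Cb^2}{m^2}.\tag{6}$$

**Step 3: one round.** Let $\rho$ be the posterior of $J$ before the round. Suppose $\max_j\rho_j\le\vartheta:=(2^bm^3)^{-2}$, and set

$$\hat\Gamma=\sum_j\rho_j(\ell_{e_j}-1)\otimes(\ell_{e_j}-1).$$

The new vectors $e_j$ are independent of each other, of $J$ and of the past. Computing the variance in Hilbert–Schmidt norm gives

$$\mathbb E\|\hat\Gamma-\Gamma\|\le C\sqrt m\,\Big(\sum_j\rho_j^2\Big)^{1/2}\le C\,2^{-b}m^{-5/2}.\tag{7}$$

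Given the state, the mutual information between $J$ and the answer is at most the average $\chi^2$ divergence of the answer from its law under $\sigma$. This average is

$$\sum_j\rho_j\sum_A\frac{(P_{e_j}(A)-p_A)^2}{p_A}=\sum_A\frac{\langle\mathbf 1_A,\hat\Gamma\mathbf 1_A\rangle}{p_A}\le\frac{Cb^2}{m^2}+2^b\|\hat\Gamma-\Gamma\|.$$

The inequality follows from (6) and holds for every partition. By (7), the expected increase of $\log\rho_J$ in the round is at most $Cb^2/m^2$.

Avoiding a mistake requires $\langle g,\bar a_t\rangle>0$, an event of $\sigma$-measure at most $1/2$. By Cauchy–Schwarz, its probability under $\sum_j\rho_jP_{e_j}$ is at most $1/2+\|\hat\Gamma\|^{1/2}$. This has expectation at most $1/2+C/m$. So the round is a mistake with probability at least $1/4$.

**Step 4: many rounds.** Before each round, as long as some index has posterior above $\vartheta$, reveal whether the least such index equals $J$. If it does not, update the posterior. If it does, stop the experiment and freeze the posterior at its value before this answer. The learner is free to ignore these revelations, and Step 3 applies to every round played.

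Run at most $T$ rounds, and let $Z$ be the final value of $\log(N\rho_J)$. Testing an index of posterior $x$ increases $\log\rho_J$ in expectation by $(1-x)\log\frac1{1-x}\le x$. Since $x$ is also the probability of stopping at that test, all tests together contribute at most 1. Hence

$$\mathbb EZ\le CTb^2/m^2+1.$$

The process $1/(N\rho_J)$ starts at 1. It is a supermartingale under the Bayesian updates and does not increase at tests. So $\mathbb E\max(-Z,0)\le\mathbb E\exp(-Z)\le1$. On stopping, $Z\ge\log(N\vartheta)\ge\frac12\log N$. Therefore

$$\mathbb P(\text{stop})\le\frac{2\,(CTb^2/m^2+2)}{\log N}\le\frac12$$

for $T=\lfloor cm^2\log N/b^2\rfloor$. The expected number of mistakes is at least $T/8$. The same bound holds for some fixed value of $J$, and given $J$ the rounds are i.i.d. ∎

### A.5 The guarantee on returns (Corollary 5.1)

Take $\varepsilon=1/(HN)$ and $r=\varepsilon/(4\Lambda)$. Let $\Pi$ be given by an $(r/\Lambda)$-net of the parameter ball, of size at most $(12\Lambda^2/\varepsilon)^n$. Some $\mu\in\Pi$ is everywhere within $r$ of the greedy policy, so $M_T(\mu)=0$. Integrating the tail bound of Theorem 4.3 gives

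$$\mathbb EM_{NH}\le Cm^2n\log(2m)\log(2\Lambda HN).$$

By the performance difference identity [Kakade and Langford, 2002], the expected total reward minus $NJ(\mu_0)$ equals the expected sum of $A^{\mu_0}$ over the executed state-action pairs. Each term falls short of $\sup_aA^{\mu_0}(s_t,a)$ by at most 1 on a mistake, and by at most $\varepsilon$ otherwise. The expected total shortfall is at most $\mathbb EM_{NH}+1$. ∎

### A.6 Lower bound for linear policies (Theorem 5.2)

Put $\ell=\log(1/(4m\varepsilon))\ge1$ and $T=\lfloor cm^3\ell\rfloor$. We treat one state, whose optimal action $\theta^*$ is uniform in the unit ball, and force $T/2$ expected mistakes in $T$ rounds. Presenting the $d$ states in turn with independent optimal actions, and then fixing these actions by averaging, proves the theorem.

**Construction.** Given the learner's pair $(\bar a,S)$, let $\sigma^2$ be the $\lceil m/2\rceil$-th largest eigenvalue of $S$. Let $E$ be spanned by the eigenvectors with eigenvalue at most $\sigma^2$, so that $\dim E\ge m/2$. Obtain $\tilde S$ from $S$ by raising those eigenvalues to $\sigma^2$.

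The matrix $B=\tilde S^{-1/2}S^{1/2}$ satisfies $0\prec B\preceq I$ and has at least $m/2$ unit eigenvalues. Put $\beta^2=\operatorname{tr}(B^2)/m\in[1/2,1]$.

Call the round *open* if the projection of $\theta^*-\bar a$ on $E$ has norm at least $2m\varepsilon$. In an open round, set

$$y=\tilde S^{-1/2}(\theta^*-\bar a),\qquad e=\frac y{|y|},\qquad s=\frac{2\varepsilon}{\sigma|y|}\le\frac1m.$$

Draw $\nu\sim\mathcal N\big(-se,(I-ee^\top)/m\big)$, conditioned on

$$|\nu|\le2,\qquad \tfrac23\beta\le|B\nu|\le2\beta.$$

By Gaussian concentration, the conditioning event has probability at least $1-C\exp(-cm)$. Define

$$Q_t(a)=-\max\big(0,\ \sigma\langle\nu,\tilde S^{-1/2}(a-\theta^*)\rangle\big),\qquad v_t=-2\varepsilon-\tfrac23\sigma\beta.$$

This function is concave, 2-Lipschitz and maximized at $\theta^*$. Also $Q_t(\bar a)=-2\varepsilon$, so the round is a mistake.

For $a_t=\bar a+S^{1/2}z$, write $x=Bz$ and $o=\langle\nu,x\rangle$. Then $Q_t(a_t)=-\max(0,2\varepsilon+\sigma o)$. It follows that

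$$p_t=\Phi\Big(\frac{2\beta}{3|B\nu|}\Big)\in[\Phi(1/3),\Phi(1)]\subset[0.6,0.99],$$

so the critic is admissible. We may reveal $(z,o)$, which determines all the feedback. In a round that is not open, use $Q_t(a)=-|a-\theta^*|$ and the baseline with $p_t=3/4$.

**Information in an open round.** Given $z$ and $\theta^*$, let $\zeta=\langle e,x\rangle$ and $\omega=\zeta^2/|x|^2$. Without the conditioning on $\nu$, the law of $o$ is $P_1=\mathcal N(-s\zeta,(1-\omega)|x|^2/m)$. Compare it with $P_0=\mathcal N(0,|x|^2/m)$, which does not involve $\theta^*$. A Gaussian integral gives

$$\log\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0=-\frac12\log(1-\omega^2)+\frac{ms^2\omega}{1+\omega}\le\frac{\zeta^4}{(|x|^2-\zeta^2)^2}+\frac\omega m.\tag{8}$$

Conditioning multiplies the density by at most $(1-C\exp(-cm))^{-1}$. By Jensen's inequality, the Kullback–Leibler divergence of the actual law from $P_0$ is thus at most (8) plus $C\exp(-cm)$.

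The variable $\zeta$ is centered Gaussian with variance at most 1. By eigenvalue interlacing, $|x|^2-\zeta^2=z^\top B(I-ee^\top)Bz$ dominates a $\chi^2$ variable with $\lceil m/2\rceil-1$ degrees of freedom. Its negative fourth moment is therefore at most $C/m^4$. By Cauchy–Schwarz, the first term on the right of (8) has expectation at most $C/m^2$. That term also dominates $\omega^2$, so $\mathbb E\omega\le C/m$. The expected divergence in an open round is at most $C/m^2$.

**Many rounds.** Let $\mathbb P$ be the joint law of $\theta^*$ and the transcript, modified as follows. From the first round that is not open, a mistake is always reported and $o$ is drawn from $P_0$. Let $\mathbb P_0$ be the law when this is done from the start. The chain rule gives

$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\le CT/m^2.$$

Let $F$ be the event that one of the $T$ rounds is not open. The modification does not change its probability.

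Under $\mathbb P_0$, the transcript is independent of $\theta^*$. The product of unit balls of dimensions $k$ and $m-k$ lies in a ball of radius $\sqrt2$. Comparing volumes with $k=\dim E\ge m/2$, each round fails to be open with probability at most

$$2^{m/2}(2m\varepsilon)^k\le\exp(-m\ell/2).$$

Hence $\mathbb P_0(F)\le T\exp(-m\ell/2)\le\exp(-m\ell/4)$ for $m\ge C$. The data-processing inequality now yields

$$\mathbb P(F)\le\frac{CT/m^2+\log2}{m\ell/4}\le\frac12,$$

provided the constant in $T$ is small enough. With probability at least $1/2$, all $T$ rounds are open and are therefore mistakes. ∎
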